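# Weighted analytic centers of symmetric cone programs with few dual variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target-following algorithms reach a prescribed analytic center of a symmetric cone program from any strictly feasible primal-dual pair. Their iteration bound is $\sqrt r$ times a logarithmic term, where $r$ is the rank of the cone. For programs with $m\le r$ dual variables, we replace the factor $\sqrt r$ by $\sqrt m\,\log(2r/m)$, at the price of adding $\log r$ to the logarithmic term. The result holds for every symmetric cone and extends to all weighted analytic centers. The algorithm is deterministic and is analyzed in exact arithmetic. No iteration solves an inner nonlinear optimization problem.

*Mathematics Subject Classification.* 90C25; 90C51; 17C20.

*Key words and phrases.* Symmetric cone programming; weighted analytic center; target map; Lewis weights.

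## 1. Introduction

We study how many interior-point iterations are needed to reach a prescribed center of a symmetric cone program from an arbitrary strictly feasible pair. The question arises when a path-following algorithm must start from badly centered solutions. It also arises in computing the analytic center of a system of linear matrix and convex quadratic inequalities.

For linear programming, S. Mizuno [12] and B. Jansen, C. Roos, T. Terlaky and J.-P. Vial [10] treated this question by following a sequence of targets. C. B. Chua [4, 5] carried their method to symmetric cones; see [7] for a recent approach with a different target space. Let the cone have rank $r$, let $(\hat x,\hat s)$ be the initial pair, and let $\hat\mu$ be the parameter of the desired point on the central path. With $Q$ the quadratic representation and $\lambda_r$ the least eigenvalue, put
$$v=Q_{\hat s^{1/2}}\hat x,\qquad \mu=\frac{\langle\hat x,\hat s\rangle}{r},\qquad L=\log\frac{\mu}{\lambda_r(v)}+\Big|\log\frac{\mu}{\hat\mu}\Big|.$$
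Theorems 8 and 9 of [4] give the iteration bound
$$O\big(\sqrt r\,(1+L)\big).\tag{1.1}$$
The factor $\sqrt r$ is unavoidable for algorithms that take short steps in the standard primal-dual local norm, however few variables there are [14]. The scheme of P. Dvurechensky and Yu. Nesterov [6] depends instead on the square root of the initial gap in barrier value, but this gap can itself be of order $r$.

In this paper we show that if the dual problem has $m$ variables, with $1\le m\le r$, then
$$O\Big(\sqrt m\,\log\frac{2r}{m}\,\big(\log 2r+L\big)\Big)\tag{1.2}$$
iterations suffice. The coefficient of $L$ is always $O(\sqrt r)$, and it is $o(\sqrt r)$ when $m=o(r)$. If $m\le r/\log^3r$, then (1.2) is of smaller order than (1.1), uniformly in $L$. For fixed $m$, the dependence on the rank is polylogarithmic. When $m$ is close to $r$ and $L$ is small, (1.1) remains the better bound. Our main result, Theorem 2, covers every weighted analytic center.

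For *linear objectives*, bounds below $\sqrt r$ have been obtained by changing the barrier. P. M. Vaidya and D. S. Atkinson [19], and K. M. Anstreicher [2], combined volumetric and logarithmic barriers. Y. T. Lee and A. Sidford [11] used Lewis weights to reach $\sqrt m$, up to logarithms, in linear programming. Z. Song and R. Zhang [16] recently extended this to semidefinite programming, with a barrier of parameter $O(m\log^2(2mr))$.

These barriers have centers of their own, which differ from the ones we seek. We therefore treat the weighted logarithmic barrier as part of the *objective*, following the idea of compatible objectives of Yu. Nesterov and A. Nemirovski [13]. With the barrier of [16], that idea would lead, for semidefinite programs, to the factor $\sqrt m\log(2mr)$, and each Newton step would need an inner convex minimization.

Our auxiliary barrier is the Jordan-algebraic form of the potential of [16], mixed with a small multiple of the logarithmic barrier as in [19]. The local norm below, the use of exponential curves, and the separate updates of point and weights also have counterparts in [16]. Our analysis uses no third derivatives and never computes optimal weights. It rests on explicit upper and lower models of the potential that hold in every Euclidean Jordan algebra. As a result, (1.2) has $\log(2r/m)$ in place of $\log(2mr)$, and it *includes* all weight updates.

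Section 2 collects trace inequalities, and Section 3 defines the weighted centers. Section 4 introduces the auxiliary barrier and a corrector for it. Section 5 gives the algorithm and the main theorem.

## 2. Trace inequalities in Euclidean Jordan algebras

### 2.1. Notation

Let $(\mathfrak J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with unit $e$, inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$ and open symmetric cone $\mathcal K$. We write $a\preceq b$ if $b-a\in cl(\mathcal K)$. The vector $\lambda(a)$ lists the eigenvalues of $a$ in nonincreasing order, and $\|a\|_\infty=\max_i|\lambda_i(a)|$. For real matrices, $\operatorname{Tr}$ is the trace and $\|\cdot\|_F$ is the Frobenius norm.

We use the following standard facts [8]. Each quadratic representation $Q_a$ is self-adjoint and maps $cl(\mathcal K)$ into itself. It lies in $\operatorname{Aut}(\mathcal K)$ when $a$ is invertible. Moreover
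$$Q_{Q_ab}=Q_aQ_bQ_a,\qquad Q_{\tau e+a}b=\tau^2b+2\tau\,a\circ b+Q_ab\quad(\tau\in\mathbb R).$$
An automorphism of $\mathcal K$ that fixes $e$ is an automorphism of $\mathfrak J$; see also [4, Theorem A.1]. Hence, for $A\in\operatorname{Aut}(\mathcal K)$ and $a\in\mathcal K$,
$$Q_{(Aa)^{-1/2}}A=UQ_{a^{-1/2}}\quad\text{for some }U\in\operatorname{Aut}(\mathfrak J).\tag{2.1}$$

Fix an integer $p\ge1$. For $a,b\in\mathcal K$ and $y\succeq0$, define
$$\psi(a,y)=\operatorname{tr}\big((Q_{a^{-1/2}}y)^p\big),\qquad \theta(a,b)=\log\lambda(Q_{a^{-1/2}}b),\qquad a\#b=Q_{a^{1/2}}(Q_{a^{-1/2}}b)^{1/2}.$$
By (2.1), applying $A\in\operatorname{Aut}(\mathcal K)$ to both arguments leaves $\psi$ and $\theta$ unchanged, and $Aa\#Ab=A(a\#b)$.

### 2.2. Inequalities in two elements

**Lemma 1.** *Let $\mathfrak B$ be the subalgebra generated by $e$ and two elements of $\mathfrak J$. There are an integer $\nu\geq1$ and a unital Jordan homomorphism $\pi$ from $\mathfrak B$ into the real symmetric matrices of order $\nu r$ such that, for each $x\in\mathfrak B$, the eigenvalues of $\pi(x)$ are those of $x$, each repeated $\nu$ times.*

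*Proof.* See Appendix A. □

The map $\pi$ respects quadratic representations and spectral functions, and it preserves and reflects order. The following matrix facts therefore hold in $\mathfrak J$. Here $a,b\in\mathcal K$, $y,y'\succeq0$ and $k\in\mathfrak J$, and $\prec$ denotes majorization.

- **(M1)** $\operatorname{tr}(y'^p)\ge\operatorname{tr}(y^p)+p\langle y^{p-1},y'-y\rangle$.
- **(M2)** If $y^2\preceq y'$, then $y\preceq y'^{1/2}$. If $a\preceq b$, then $b^{-1}\preceq a^{-1}$. Also $a\#b=b\#a$ and $\lambda(Q_{a^{1/2}}y)=\lambda(Q_{y^{1/2}}a)$.
- **(M3)** $\langle Q_ky^{p-1},y\rangle\le\langle k^2,y^p\rangle$.
- **(M4)** $\psi(a,y)\le\langle a^{-p},y^p\rangle$.
- **(M5)** $\theta(a,b)\prec\theta(a,e)+\theta(e,b)$ and $\theta(a^{1/2},b^{1/2})\prec\frac12\theta(a,b)$.

For matrices, (M1) is convexity of the trace power, (M2) is standard, and (M3) is Young's inequality in an eigenbasis of $y$. Statement (M4) is the Lieb–Thirring inequality, and (M5) consists of the log-majorizations of Horn and Araki. See [3], and see [17, 18] for earlier Jordan-algebraic versions.

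By (M1) and (M2), $\psi(a,y)$ is nondecreasing in $y$ and nonincreasing in $a$.

### 2.3. Inequalities for sums

**Proposition 1.** *For $b\in\mathfrak J$, finitely many $y_i\succeq0$, and real numbers $\gamma_i$, the function*
$$\tau\mapsto\psi\Big(\exp(\tau b),\sum_i\exp(\tau\gamma_i)y_i\Big)$$
*is convex.*

*Proof.* By continuity, it suffices to prove midpoint convexity when all $y_i\in\mathcal K$. Let $(a,y)$ and $(a',y')$ be the arguments of $\psi$ at two values of $\tau$, and let $(a\#a',\tilde y)$ be the arguments at their midpoint. After rescaling the $y_i$, we have $y=\sum y_i$, $\tilde y=\sum\alpha_iy_i$ and $y'=\sum\alpha_i^2y_i$ with $\alpha_i>0$.

We first show $\tilde y\preceq y\#y'$, which is a form of T. Ando's inequality [1]. For this claim we may apply an automorphism of $\mathcal K$ and assume $y=e$. Then
$$0\preceq\sum_iQ_{\alpha_ie-\tilde y}\,y_i=y'-\tilde y^2,$$
so $\tilde y\preceq y'^{1/2}=e\#y'$ by (M2).

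By invariance, (M5) gives $\theta(a,b)\prec\theta(a,c)+\theta(c,b)$ and $\theta(c\#a,c\#b)\prec\frac12\theta(a,b)$ for any three points $a,b,c$ of $\mathcal K$. Hence
$$\theta(a\#a',y\#y')\prec\theta(a\#a',a\#y')+\theta(y'\#a,y'\#y)\prec\tfrac12\theta(a',y')+\tfrac12\theta(a,y).$$
Now apply the symmetric convex function $\theta\mapsto\sum_i\exp(p\theta_i)$, and use $\psi(a\#a',\tilde y)\le\psi(a\#a',y\#y')$. □

**Proposition 2.** *If $y=\sum_iy_i$ with $y_i\succeq0$, and $\alpha_i>0$, then*
$$\operatorname{tr}\Big(\big(\textstyle\sum_i\alpha_iy_i\big)^p\Big)\le\sum_i\alpha_i^p\langle y^{p-1},y_i\rangle.$$

*Proof.* Let $\mathfrak B$ be generated by $e$, $y$ and $\sum\alpha_iy_i$. Replace each $y_i$ by its orthogonal projection onto $\mathfrak B$. This changes neither $y$ nor the two sides of the inequality. Each projection lies in $cl(\mathcal K)$, because it has nonnegative inner product with every idempotent of $\mathfrak B$, including its own spectral idempotents. By Lemma 1, we may thus assume that the $y_i$ are positive semidefinite matrices.

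Put $Z=[\,y_1^{1/2}\ y_2^{1/2}\ \cdots]$ and $D=\operatorname{diag}(\alpha_1I,\alpha_2I,\dots)$. The Lieb–Thirring inequality gives
$$\operatorname{Tr}(ZDZ^T)^p=\operatorname{Tr}(D^{1/2}Z^TZD^{1/2})^p\le\operatorname{Tr}\big(D^p(Z^TZ)^p\big)=\operatorname{Tr}(D^pZ^Ty^{p-1}Z),$$
which is the claim. □

## 3. Weighted analytic centers

Consider a symmetric cone program with $m$ linearly independent primal equality constraints and a strictly feasible primal-dual pair $(\hat x,\hat s)$. Let $\mathcal L$ be the span of the constraint vectors, so that $\dim\mathcal L=m$. The strictly feasible regions are
$$\mathcal F_p^\circ=(\hat x+\mathcal L^\perp)\cap\mathcal K,\qquad \mathcal F_d^\circ=(\hat s+\mathcal L)\cap\mathcal K.$$

Let $F(s)=-\log\det s$. A *target* is an element $w\in\mathcal K$. Take a spectral decomposition $w=\sum w_ic_i$ with $w_1\ge\dots\ge w_r$, and put $w_{r+1}=0$. Let $[s]_i=Q_{c_1+\dots+c_i}s$, and let $\det_i$ be the determinant of the subalgebra $[\mathfrak J]_i$. The weighted barrier of [4, 5] is
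$$F_w(s)=-\sum_{i=1}^r(w_i-w_{i+1})\log\det\nolimits_i[s]_i .$$
It is nonincreasing with respect to $\preceq$, and $F_w(\tau s)=F_w(s)-(\operatorname{tr}w)\log\tau$. Moreover, $F_w-w_rF$ is convex.

The function $\langle\hat x,s\rangle+F_w(s)$ is strictly convex on $\mathcal F_d^\circ$, and it tends to infinity at the boundary and at infinity. Let $s_w$ be its minimizer. The pair $(-\nabla F_w(s_w),s_w)$ is the *weighted analytic center* with target $w$. We write
$$g(s)=\langle\hat x,s-s_w\rangle+F_w(s)-F_w(s_w),$$
so that $g\ge0$ on $\mathcal F_d^\circ$.

Recall that $v=Q_{\hat s^{1/2}}\hat x$. Fix a number $\sigma$ with $0<\sigma\le\min\{\lambda_r(v),w_r\}$, and put
$$V=\langle\hat x,\hat s\rangle+\operatorname{tr}w,\qquad \Gamma=V\big(1+\log(V/\sigma)\big).$$
Note that $V/\sigma\ge2r$.

**Lemma 2.** *Every $s\in\mathcal F_d^\circ$ satisfies*
$$s\preceq\sigma^{-1}\langle\hat x,s\rangle\,\hat s\qquad\text{and}\qquad g(\hat s)+\tfrac12\langle\hat x,s\rangle\le g(s)+\Gamma.$$
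*In particular, $g(\hat s)\le\Gamma$.*

*Proof.* Let $\xi=\langle\hat x,s\rangle$ and $W=\operatorname{tr}w$. The first claim follows from
$$\xi=\langle v,Q_{\hat s^{-1/2}}s\rangle\ge\sigma\lambda_1(Q_{\hat s^{-1/2}}s).$$
Together with $\log\tau\le\tau/2$, it gives
$$F_w(\hat s)-F_w(s)\le W\log(\xi/\sigma)\le\xi/2+W\log(W/\sigma).$$
Adding $\langle\hat x,\hat s\rangle-\xi$ proves the second claim. For the last, take $s=s_w$. □

### 3.1. Approximating weighted analytic centers

We measure proximity to the center by
$$d_w(x,s)=w_r^{-1/2}\big\langle x+\nabla F_w(s),\,\nabla^2F_w(s)^{-1}(x+\nabla F_w(s))\big\rangle^{1/2}.$$
This is a coordinate-free form of the measure (3.9) of [4]. For $w=\hat\mu e$, it equals $\|Q_{s^{1/2}}x-\hat\mu e\|/\hat\mu$.

When a point $s\in\mathcal K$ is understood, we write $\bar h=Q_{s^{-1/2}}h$. Thus $DF(s)[h]=-\operatorname{tr}\bar h$ and $D^2F(s)[h,h]=\|\bar h\|^2$. We shall often use
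$$\tfrac13\zeta^2\le\zeta-\log(1+\zeta)\le\zeta^2\qquad(|\zeta|\le\tfrac12).\tag{3.1}$$

**Lemma 3.** *Let $H$ be the sum of an affine function and nonnegative multiples of $F$ and $F_w$. If $s\in\mathcal K$ and $\|\bar h\|_\infty\le\frac12$, then*
$$\tfrac13D^2H(s)[h,h]\le H(s+h)-H(s)-DH(s)[h]\le D^2H(s)[h,h].$$

*Proof.* The inequalities $-s/2\preceq h\preceq s/2$ are preserved by $[\cdot]_i$. Hence $\det_i[s+\tau h]_i=\det_i[s]_i\prod_j(1+\tau\zeta_j)$ with $|\zeta_j|\le\frac12$. Apply (3.1) to each factor. □

**Lemma 4.** *Let $\beta\in(0,1)$, and let $s\in\mathcal F_d^\circ$ satisfy $g(s)\le\beta^2w_r/4$. Let $h\in\mathcal L$ be the Newton direction of $g$ on $\mathcal F_d^\circ$ at $s$. Then*
$$x=-\nabla F_w(s)-\nabla^2F_w(s)h$$
*belongs to $\mathcal F_p^\circ$, and $d_w(x,s)\le\beta$.*

*Proof.* The Newton equation says that $\hat x-x\in\mathcal L^\perp$. With $d=d_w(x,s)$, we have $-Dg(s)[h]=D^2F_w(s)[h,h]=w_rd^2$. Since $F_w-w_rF$ is convex, $\|\bar h\|_\infty\le d$. If $d>\beta$, then Lemma 3 gives
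$$g\Big(s+\frac{\beta}{2d}h\Big)\le g(s)-\frac{w_r\beta d}{2}+\frac{w_r\beta^2}{4}<0,$$
which is impossible. So $d\le\beta<1$, and $s-h\in\mathcal K$. With inverses taken in $[\mathfrak J]_i$,
$$x=\sum_{i=1}^r(w_i-w_{i+1})\,Q_{[s]_i^{-1}}[s-h]_i .$$
Every term lies in $cl(\mathcal K)$, and the last lies in $\mathcal K$. □

## 4. An auxiliary barrier

From now on, assume $1\le m\le r$, and set
$$\epsilon=m/r,\qquad p=\lceil\log_2(2r/m)\rceil.$$
A *state* is a pair $z=(s,q)$, where $s\in\mathcal F_d^\circ$ and $q=(q_1,\dots,q_m)$ is a basis of $\mathcal L$. We regard $q$ as a row, so that $q\xi\in\mathcal L$ for $\xi\in\mathbb R^m$, and $qM$ is a basis for each nonsingular matrix $M$. Let $\operatorname{vol}q$ be the square root of the Gram determinant of $q$. Define
$$f(s,q)=\frac{\epsilon}{2p}\,\psi\Big(s,\sum_jQ_{q_j}s^{-1}\Big),\qquad B(s,q)=\epsilon F(s)+f(s,q)-\log\operatorname{vol}q.$$
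These formulas make sense for all $s\in\mathcal K$. They are unchanged when $q$ is multiplied by an orthogonal matrix. Since $f$ is nonincreasing in $s$ and $f(\tau s,\tau q)=f(s,q)$, we have
$$B(s',\tau q)\le B(s,q)-2m\log\tau\qquad\text{whenever }\tau>0\text{ and }s'\succeq\tau s.\tag{4.1}$$
This inequality takes the place of a barrier parameter $2m$.

### 4.1. Properties of the auxiliary barrier

To each state we attach the following elements of $cl(\mathcal K)$:
$$t=\sum_j\bar q_j^{\,2},\qquad n=\epsilon t^{p-1},\qquad u_1=\epsilon t^p,\qquad u_2=\sum_jQ_{\bar q_j}n,\qquad u=\tfrac12(u_1+u_2).$$
We also attach the symmetric $m\times m$ matrix $G$ with entries $G_{jk}=\langle n,\bar q_j\circ\bar q_k\rangle$. Since $\bar q_j^{\,2}=Q_{s^{-1/2}}Q_{q_j}s^{-1}$,
$$2pf(s,q)=\epsilon\operatorname{tr}(t^p)=\operatorname{tr}u=\operatorname{Tr}G.\tag{4.2}$$
By (2.1), it follows that $f(As,Aq)=f(s,q)$ for all $A\in\operatorname{Aut}(\mathcal K)$.

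**Lemma 5.** *If $h=q\xi$ for a unit vector $\xi$, then*
$$\epsilon\|\bar h\|_\infty^{2p}\le\xi^TG\xi\le\langle u_1+\epsilon e,\bar h^2\rangle.$$
*In particular, $G$ is positive definite.*

*Proof.* We have $\xi^TG\xi=\epsilon\langle t^{p-1},\bar h^2\rangle$, so the upper bound follows from $t^{p-1}\preceq t^p+e$.

Completing $\xi$ to an orthogonal matrix shows that $\bar h^2\preceq t$. Choose a primitive idempotent $c$ with $\bar h^2\succeq\|\bar h\|_\infty^2c$. By Jensen's inequality,
$$\langle t^{p-1},\bar h^2\rangle\ge\|\bar h\|_\infty^2\langle t^{p-1},c\rangle\ge\|\bar h\|_\infty^2\langle t,c\rangle^{p-1}\ge\|\bar h\|_\infty^{2p}.\qquad\square$$

For $b\in\mathfrak J$ and a symmetric $m\times m$ matrix $X$, put
$$\phi(b,X)=f(Q_{s^{1/2}}\exp b,\ q\exp X),$$
$$E(b,X)=\phi(b,X)-\phi(0,0)+\langle u,b\rangle-\operatorname{Tr}(GX).$$
The next proposition is the main estimate. It is essential that the constants in part (d) do not depend on $p$.

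**Proposition 3.** *The following hold at every state.*

*(a) $\phi(0,X)\le\frac1{2p}\operatorname{Tr}(G\exp(2pX))$ and $\phi(b,0)\le\frac1{2p}\langle u,\exp(-2pb)\rangle$.*

*(b) $E(b,X)\ge0$.*

*(c) $E(0,X)\ge\frac12\operatorname{Tr}\big(G(\exp(2X)-I-2X)\big)$.*

*(d) If $\|b\|_\infty\le\frac18$ and $\|X\|_F\le\frac18$, then $E(b,X)\ge\frac19\operatorname{Tr}(GX^2)-2\langle u,b^2\rangle$.*

*Proof.* By the two invariances of $f$, we may assume that $s=e$ and $X=\operatorname{diag}(x_1,\dots,x_m)$. Take a spectral decomposition $b=\sum b_ic_i$, and put
$$y_{ij}=Q_{q_j}c_i\succeq0,\qquad \omega_{ij}=\langle n,y_{ij}\rangle\ge0,\qquad \gamma_{ij}=2x_j-b_i.$$
Then $\sum_{i,j}y_{ij}=t$, $\sum_i\omega_{ij}=G_{jj}$ and $\sum_j\omega_{ij}=\langle u_2,c_i\rangle$. Also
$$\phi(b,X)=\frac\epsilon{2p}\,\psi\Big(\exp b,\sum\exp(\gamma_{ij})y_{ij}\Big).$$

(a) The first inequality is Proposition 2. For the second, apply Proposition 1 to the elements $\exp(-2b_i)y_{ij}$ with exponents $b_i$, at $\tau=0,1,2$. This gives
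$$\phi(b,0)\le\frac\epsilon{4p}\Big[\psi\Big(e,\sum\exp(-2b_i)y_{ij}\Big)+\psi(\exp(2b),t)\Big].$$
By Proposition 2, the first term in brackets is at most $\epsilon^{-1}\langle u_2,\exp(-2pb)\rangle$. By (M4), the second is at most $\epsilon^{-1}\langle u_1,\exp(-2pb)\rangle$.

(b) The function $\tau\mapsto\phi(\tau b,\tau X)$ is convex by Proposition 1. Its derivative at $0$ is
$$\tfrac12\sum\omega_{ij}\gamma_{ij}-\tfrac12\langle u_1,b\rangle=\operatorname{Tr}(GX)-\langle u,b\rangle.\tag{4.3}$$

(c) For general $b$, put
$$k=\exp(-b/2)-e,\qquad \zeta_{ij}=\exp(\gamma_{ij})-1,\qquad \chi_{ij}=\langle k\circ n,y_{ij}\rangle.$$
By (M1) and $Q_{e+k}n\succeq n+2k\circ n$,
$$2\phi(b,X)-2\phi(0,0)\ge\sum(1+\zeta_{ij})\langle Q_{e+k}n,y_{ij}\rangle-\langle n,t\rangle\ge\sum\omega_{ij}\zeta_{ij}+2\sum(1+\zeta_{ij})\chi_{ij}.$$
Since $k\succeq-b/2$, we have $2\sum\chi_{ij}=2\langle u_1,k\rangle\ge-\langle u_1,b\rangle$. Subtracting twice (4.3) gives
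$$2E(b,X)\ge\sum\omega_{ij}(\zeta_{ij}-\gamma_{ij})+2\sum\zeta_{ij}\chi_{ij}.\tag{4.4}$$
For $b=0$, all $\chi_{ij}$ vanish, and this is (c).

(d) The quadratic polynomial $\tau\mapsto\langle Q_{\tau e+k}n,y_{ij}\rangle$ is nonnegative, so $\chi_{ij}^2\le\omega_{ij}\langle Q_kn,y_{ij}\rangle$. Put $Y=\langle u_1,k^2\rangle$ and $Z=\sum\omega_{ij}\zeta_{ij}^2$. By (M3), $\sum\langle Q_kn,y_{ij}\rangle\le Y$. The Cauchy–Schwarz inequality then gives $|\sum\zeta_{ij}\chi_{ij}|\le\sqrt{YZ}$.

The hypotheses imply $|\gamma_{ij}|\le\frac38$, and elementary estimates of the exponential give
$$|\zeta_{ij}|\le\tfrac12,\qquad \zeta_{ij}^2\ge\tfrac23\gamma_{ij}^2\ge\tfrac23(2x_j^2-b_i^2),\qquad k^2\preceq\tfrac13b^2.$$
By (4.4) and (3.1),
$$2E(b,X)\ge\tfrac13Z-2\sqrt{YZ}\ge\tfrac16Z-6Y\ge\tfrac29\operatorname{Tr}(GX^2)-\tfrac19\langle u_2,b^2\rangle-2\langle u_1,b^2\rangle.$$
This implies (d). □

### 4.2. A corrector

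Call a function $\varphi$ *admissible* if it is the sum of an affine function and a nonnegative multiple of $F_w$. For such $\varphi$, we wish to minimize $\Phi(s,q)=B(s,q)+\varphi(s)$ over all states.

Put $H=\varphi+\epsilon F$. At a state $z$, define for $h\in\mathcal L$
$$\ell_z(h)=DH(s)[h]-\langle u,\bar h\rangle,\qquad \|h\|_z^2=D^2H(s)[h,h]+\langle u,\bar h^2\rangle.$$
Let $\Delta$ minimize $\ell_z(h)+\frac12\|h\|_z^2$ over $\mathcal L$; it is found by solving an $m\times m$ linear system. With $\rho=\|\Delta\|_z$, we have $\ell_z(\Delta)=-\rho^2$ and $|\ell_z(h)|\le\rho\|h\|_z$.

Fix $\delta=1/4000$. We make no attempt to optimize constants.

**Algorithm 1.** (Corrector) *Given an admissible $\varphi$ and a state $(s,q)$, repeat the following iteration.*

1. *If $\|G-I\|_F>\delta$, replace $q$ by $qG^{-1/(2p)}$.*
2. *Otherwise, if $\rho>\delta$, replace $s$ by $s+\frac{\delta}{6p\rho}\Delta$.*
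3. *Otherwise, stop.*

A state at which the algorithm stops is said to be *centered* for $\varphi$.

An iteration needs spectral decompositions of $s$ and $t$, $O(m)$ Jordan products, $O(m^2)$ inner products and vector operations, and the gradient and Hessian of $F_w$ on $\mathcal L$. It ends with one eigenvalue decomposition or one linear system of order $m$.

### 4.3. Analysis of the corrector

**Theorem 1.** *Each update in Algorithm 1 produces a state and decreases $\Phi$ by at least $\delta^2/(12p)$. If $z$ is centered for $\varphi$, then $\Phi(z)\le\Phi(z')+1$ for every state $z'$.*

*Proof.* *(Updates of $q$.)* Let $S(G)=\operatorname{Tr}G-m-\log\det G$. Take $X=-\frac1{2p}\log G$ in Proposition 3(a). By (4.2),
$$\Phi(s,qG^{-1/(2p)})-\Phi(s,q)\le\frac{m-\operatorname{Tr}G}{2p}-\operatorname{Tr}X=-\frac{S(G)}{2p}.\tag{4.5}$$
If $G$ has eigenvalues $1+\zeta_j$, then (3.1) and monotonicity on each side of $0$ give $S(G)\ge\frac13\sum_j\min\{\zeta_j^2,\frac14\}$. This is at least $\delta^2/3$ when $\|G-I\|_F>\delta$.

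*(Updates of $s$.)* Suppose $\|G-I\|_F\le\delta$. For $h=q\xi$ with $\xi$ a unit vector, Lemma 5 gives $\|\bar h\|_\infty^2\le(2/\epsilon)^{1/p}\le2$ and $\|h\|_z^2\ge\frac12\xi^TG\xi\ge\frac14$. By homogeneity,
$$\|\bar h\|_\infty\le3\|h\|_z\qquad(h\in\mathcal L).\tag{4.6}$$
The step $h=\frac\delta{6p\rho}\Delta$ therefore has $\|\bar h\|_\infty\le\frac1{8p}$, so $s+h\in\mathcal F_d^\circ$. For $|\zeta|\le\frac1{8p}$ we have $(1+\zeta)^{-2p-2}\le2$, and Taylor's theorem gives
$$\frac{(1+\zeta)^{-2p}-1}{2p}\le-\zeta+3p\zeta^2.$$
Apply Proposition 3(a) with $b=\log(e+\bar h)$, together with (4.2) and Lemma 3. For $\rho>\delta$, we obtain
$$\Phi(s+h,q)-\Phi(s,q)\le\ell_z(h)+3p\|h\|_z^2=-\frac{\delta\rho}{6p}+\frac{\delta^2}{12p}\le-\frac{\delta^2}{12p}.$$

*(Centered states.)* By polar decomposition, every state is of the form $(s+h,q\exp X)$, with $h\in\mathcal L$ and $X$ symmetric, up to an orthogonal factor that does not affect $\Phi$. With $b=\log(e+\bar h)$, put
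$$\begin{aligned}\Psi(h,X)&=\Phi(s+h,q\exp X)-\Phi(s,q)\\&=H(s+h)-H(s)-\langle u,b\rangle+\operatorname{Tr}((G-I)X)+E(b,X).\end{aligned}\tag{4.7}$$
Since $H$ is convex, $b\preceq\bar h$ and $E\ge0$, we have $\Psi(h,X)\ge\ell_z(h)+\operatorname{Tr}((G-I)X)$. This holds with any state as base point. Applying it at each point of the curve $(s+\tau h,q\exp(\tau X))$ shows that $\tau\mapsto\Psi(\tau h,\tau X)$ has a supporting line everywhere on its domain. Hence this function is convex.

Now let $z$ be centered, and put $R^2=\|h\|_z^2+\|X\|_F^2$. Suppose first that $R\le\frac1{30}$. Then $\|\bar h\|_\infty\le\frac1{10}$ by (4.6), so
$$\|b\|_\infty\le\tfrac18,\qquad b^2\preceq\tfrac98\bar h^2,\qquad \bar h-b\succeq\tfrac13\bar h^2.$$
By parts (b) and (d) of Proposition 3,
$$E(b,X)\ge\tfrac18E(b,X)\ge\tfrac1{80}\|X\|_F^2-\tfrac9{32}\|h\|_z^2.$$
Substituting in (4.7) and using Lemma 3, we get
$$\Psi(h,X)\ge-\delta\|h\|_z-\delta\|X\|_F+\Big(\frac13-\frac9{32}\Big)\|h\|_z^2+\frac{\|X\|_F^2}{80}\ge\frac{R^2}{80}-\sqrt2\,\delta R.$$
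The right side is at least $-1$, and it is positive at $R=\frac1{30}$. Since $\Psi(0,0)=0$, convexity along rays gives $\Psi(h,X)>0$ for $R>\frac1{30}$. □

The updates of $q$ also supply the initial basis. For the nonnegative orthant, the next lemma concerns the computation of Lewis weights; see [15] for a related fixed-point iteration.

**Lemma 6.** *The number $B_0=\inf_qB(\hat s,q)$ is finite. Fix $s=\hat s$, and start from a basis for which the $\bar q_j$ have Gram matrix $I/m$. Then $O(p\log2r)$ updates $q\leftarrow qG^{-1/(2p)}$ produce a basis with $\|G-I\|_F\le\delta$.*

*Proof.* With $M=\exp(2X)$, Proposition 3(c) gives
$$B(\hat s,q\exp X)-B(\hat s,q)\ge\tfrac12\big(\operatorname{Tr}(G(M-I))-\log\det M\big)\ge-\tfrac12S(G),$$
the middle expression being least at $M=G^{-1}$. Thus $B(\hat s,q)-B_0\le S(G)/2$. By (4.5), each update multiplies this gap by at most $1-1/p$.

Initially $\operatorname{tr}t=1$, so $\operatorname{Tr}G\le1$. By Lemma 5, all eigenvalues of $G$ are at least $\epsilon(mr)^{-p}$. Hence $S(G)\le3mp\log r$, and the gap is at most $1$ after $O(p\log2r)$ updates. By Theorem 1, at most $12p/\delta^2$ further updates are needed. □

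## 5. Finding analytic centers

We start with a linear objective for which $\hat s$ is already centered. We exchange it gradually for a small multiple of $g$, and then increase that multiple. Given $\beta\in(0,1)$, put
$$\kappa=1+\frac1{\sqrt m},\qquad N=\left\lceil\frac{\log\big(20\Gamma/(\beta^2\sigma)\big)}{\log\kappa}\right\rceil,\qquad \eta=\frac1{\kappa^N-1}.$$
Since $\Gamma\ge\sigma$, we have $\eta\le\sigma/(19\Gamma)<1$.

**Algorithm 2.** (Finding a weighted analytic center) *Given $(\hat x,\hat s)\in\mathcal F_p^\circ\times\mathcal F_d^\circ$, $w\in\mathcal K$ and $\beta\in(0,1)$.*

1. *Use Lemma 6 to find $z_0=(\hat s,q)$ with $\|G-I\|_F\le\delta$. With $u$ taken at $z_0$, set*
$$g_0(s)=\langle\epsilon e+u,\,Q_{\hat s^{-1/2}}s\rangle,\qquad g_1(s)=\frac m\Gamma\,g(s).$$
2. *With $\alpha_k=\eta(\kappa^{N-k}-1)$, set*
$$\varphi_k=\begin{cases}\alpha_kg_0+(1-\alpha_k)g_1,&0\le k\le N,\\ \kappa^{k-N}g_1,&N\le k\le2N.\end{cases}$$
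3. *For $k=1,\dots,2N$, run Algorithm 1 for $\varphi_k$ from $z_{k-1}$. Call the resulting state $z_k$, and its first component $s_k$.*
4. *Output $s=s_{2N}$ and the element $x$ of Lemma 4.*

Only derivatives of the $\varphi_k$ are used, so the unknown additive constant in $g$ plays no role. Each $\varphi_k$ is admissible and nonnegative on $\mathcal F_d^\circ$. The state $z_0$ is centered for $\varphi_0=g_0$, because $\ell_{z_0}=0$. By (4.2) and Lemma 2,
$$g_0(\hat s)\le3m,\qquad g_1(\hat s)\le m.\tag{5.1}$$
We write $\Phi_k=B+\varphi_k$.

**Lemma 7.** *Every call of Algorithm 1 in Step 3 terminates. Moreover,*
$$\varphi_k(s_k)\le5m\quad(N\le k\le2N),\qquad \eta\,g_0(s_N)\le2m,\tag{5.2}$$
$$B(z_0)-B(z_N)\le2mN\log\kappa+3m,\qquad B(z_{2N})-B(z_N)\le2mN\log\kappa+6m.\tag{5.3}$$

*Proof.* By Lemma 2 and (4.1), every state satisfies
$$B(s,q)\ge B_0-2m\log(\langle\hat x,s\rangle/\sigma).$$
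The linear function $g_0$ is given by an element of $\mathcal K$, so on $\mathcal K$ it is at least a positive multiple of $\langle\hat x,s\rangle$. Lemma 2 gives $g(s)\ge\frac12\langle\hat x,s\rangle-\Gamma$. Hence each $\Phi_k$ is bounded below, and termination follows from Theorem 1.

Let $z=(s,q)$ be centered for $\varphi$. Take any state $z'=(s',q')$, any $s''\in\mathcal F_d^\circ$ and any $\tau\in(0,1]$. Compare $z$ with the state $(\tau s'+(1-\tau)s'',\tau q')$. Theorem 1, (4.1) and the convexity of $\varphi$ give
$$B(z)+\varphi(s)\le1+B(z')-2m\log\tau+\tau\varphi(s')+(1-\tau)\varphi(s'').\tag{5.4}$$

For $k\ge N$, take $z=z'=z_k$, $s''=s_w$ and $\tau=\frac12$. This yields $\varphi_k(s_k)\le2+4m\log2\le5m$. In particular $g(s_N)\le5\Gamma$. Lemma 2 then gives $\langle\hat x,s_N\rangle\le12\Gamma$ and $s_N\preceq(12\Gamma/\sigma)\hat s$. By (5.1), $\eta g_0(s_N)\le36m/19\le2m$. This proves (5.2).

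For the first inequality of (5.3), use (5.4) with $z=z_0$, $z'=z_N$, $s''=\hat s$ and $\tau=\eta\geq\kappa^{-N}$. For the second, use it with $z=z_{2N}$, $z'=z_N$, $s''=s_w$ and $\tau=\kappa^{-N}$. In both cases (5.2) bounds the term $\tau\varphi(s')$. □

We bound the calls of the corrector in total rather than individually. Amortization by function values is also the basis of the analysis in [6].

**Lemma 8.** *The decreases $D_k=\Phi_k(z_{k-1})-\Phi_k(z_k)$ satisfy*
$$\sum_{k=1}^{2N}D_k\le7N+13\sqrt m.$$

*Proof.* By Theorem 1, $\Phi_{k-1}(z_{k-1})-\Phi_{k-1}(z_k)\le1$ for each $k$. Note also that $1-\kappa^{-1}$ and $\log\kappa$ are at most $\kappa-1=m^{-1/2}$.

Let $P=B+(1+\eta)g_1-\eta g_0$. For $0\le k\le N$, we have $\Phi_k=P+\eta\kappa^{N-k}(g_0-g_1)$. So for $1\le k\le N$, we have $\Phi_k=\kappa^{-1}\Phi_{k-1}+(1-\kappa^{-1})P$, and therefore
$$D_k\le1+(1-\kappa^{-1})\big(P(z_{k-1})-P(z_k)\big).$$
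By (5.1)–(5.3), $P(z_0)-P(z_N)\le2mN\log\kappa+7m$. Summing gives $\sum_{k\le N}D_k\le3N+7\sqrt m$.

For $k>N$, we have $\Phi_k=\kappa\Phi_{k-1}-(\kappa-1)B$, and therefore
$$D_k\le2+(\kappa-1)\big(B(z_k)-B(z_{k-1})\big).$$
Summing and using (5.3) gives $\sum_{k>N}D_k\le4N+6\sqrt m$. □

We can now prove the main theorem. The count includes every iteration of Algorithm 1 and every update in Step 1.

**Theorem 2.** *Let $\mathcal K$ be any symmetric cone of rank $r$, and suppose $1\le m\le r$. Given a strictly feasible pair $(\hat x,\hat s)$, a target $w\in\mathcal K$ and $\beta\in(0,1)$, let*
$$\sigma=\min\{\lambda_r(Q_{\hat s^{1/2}}\hat x),\ \lambda_r(w)\},$$
*or let $\sigma$ be any smaller positive number. Then Algorithm 2 finds a strictly feasible pair $(x,s)$ with $d_w(x,s)\le\beta$ and $g(s)\le\beta^2\sigma/4$ in*
$$O\left(\sqrt m\,\log\frac{2r}m\,\log\frac{\langle\hat x,\hat s\rangle+\operatorname{tr}w}{\beta\sigma}\right)$$
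*iterations. The implied constant is absolute.*

*Proof.* By (5.2), $g(s_{2N})\le5\Gamma\kappa^{-N}\le\beta^2\sigma/4$. Since $\sigma\le w_r$, Lemma 4 shows that the output has the required properties.

By Theorem 1 and Lemmas 6 and 8, the number of iterations is at most
$$O(p\log2r)+2N+\frac{12p}{\delta^2}\big(7N+13\sqrt m\big).$$
We have $\log\kappa\ge1/(2\sqrt m)$, $\Gamma/\sigma\le(V/\sigma)^2$ and $V/\sigma\ge2r$. The total is therefore $O\big(p\sqrt m\log(V/(\beta\sigma))\big)$. □

For targets on the central path, either of the two problems may play the role of the dual.

**Corollary 1.** *Fix $\beta\in(0,1)$. Let $m'=\min\{\dim\mathcal L,\dim\mathcal L^\perp\}$, and assume $1\le m'\le r$ in place of $1\le m\le r$. Given a strictly feasible pair $(\hat x,\hat s)$ and $\hat\mu>0$, a strictly feasible pair with $\|Q_{s^{1/2}}x-\hat\mu e\|\le\beta\hat\mu$ can be found in*
$$O\left(\sqrt{m'}\,\log\frac{2r}{m'}\left(\log2r+\log\frac{\langle\hat x,\hat s\rangle}{r\lambda_r(v)}+\left|\log\frac{\langle\hat x,\hat s\rangle}{r\hat\mu}\right|\right)\right)$$
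*iterations.*

*Proof.* By (M2), $Q_{s^{1/2}}x$ and $Q_{x^{1/2}}s$ have the same eigenvalues. We may thus exchange the primal and dual problems and assume $m'=m$. Apply Theorem 2 with $w=\hat\mu e$, noting that
$$\frac{r(\mu+\hat\mu)}{\min\{\lambda_r(v),\hat\mu\}}\le2r\,\frac{\mu}{\lambda_r(v)}\max\Big\{\frac\mu{\hat\mu},\frac{\hat\mu}\mu\Big\}.\qquad\square$$

By (2.1), the accuracy in Corollary 1 is the same as in Theorem 9 of [4]. For the analytic center of a bounded set, no primal solution is required.

**Corollary 2.** *Fix $\beta\in(0,1)$. Let $\mathcal C=(\hat s+\mathcal L)\cap\mathcal K$ be bounded, with $\hat s\in\mathcal K$ and $1\le m\le r$. Suppose a number $\Theta\geq1$ is given such that $s\preceq\Theta\hat s$ for all $s\in\mathcal C$. Then a point $s\in\mathcal C$ with $F(s)\le\min_{\mathcal C}F+\beta^2/4$ can be found in*
$$O\big(\sqrt m\,\log(2r/m)\,\log(2r\Theta)\big)$$
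*iterations.*

*Proof.* Let $s_*$ minimize $F$ on $\mathcal C$, and take $\hat x=s_*^{-1}\in\mathcal L^\perp$. Then $\langle\hat x,\hat s\rangle=r$. By (M2), $\hat x\succeq\Theta^{-1}\hat s^{-1}$, so $\lambda_r(v)\ge1/\Theta$. Apply Theorem 2 with $w=e$ and $\sigma=1/\Theta$. The algorithm needs only $\sigma$, the number $\langle\hat x,\hat s\rangle$, and the restriction of $\langle\hat x,\cdot\rangle$ to $\mathcal L$, which is zero. So $\hat x$ itself need not be known. □

If $\mathcal C$ lies between two balls of $\hat s+\mathcal L$ centered at $\hat s$, with radii $R_0\le R_1$, one may take $\Theta=1+R_1/R_0$.

## 6. Conclusion

When a symmetric cone program has $m\le r$ dual variables, every weighted analytic center can be approximated from every strictly feasible pair in $\sqrt m$ iterations, up to the logarithmic factors in Theorem 2. The gain over target following is largest for sets described by many linear matrix and convex quadratic inequalities in few variables. We obtain no improvement on (1.1) when both feasible regions have dimension greater than $r$. We also do not know whether the factor $\log(2r/m)$ or the additive term $\log2r$ can be reduced without raising the cost of an iteration.

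## Appendix A. Subalgebras generated by two elements

The Shirshov–Cohn theorem [9, Section 2.4] states that a Jordan algebra generated by two elements and the unit is special, that is, it embeds in an associative algebra with the symmetrized product. We combine it with the classification of simple Euclidean Jordan algebras [8, Chapter V].

*Proof of Lemma 1.* The algebra $\mathfrak B$ is Euclidean, so it is a direct sum of simple ideals $\mathfrak B_i$. It is special, so no $\mathfrak B_i$ is the exceptional algebra of $3\times3$ octonion Hermitian matrices. Each $\mathfrak B_i$ is therefore a spin factor or an algebra of real, complex or quaternion Hermitian matrices. In each case it has a unital homomorphism $\pi_i$ into the real symmetric matrices of some order $n_i$. For a spin factor, this is given by a family of anticommuting symmetric involutions.

The symmetric bilinear forms $\operatorname{Tr}\pi_i(x\circ y)$ and $\operatorname{tr}(x\circ y)$ on $\mathfrak B_i$ are associative. Since $\mathfrak B_i$ is simple, they are proportional [8, Proposition III.4.1]. Let $r_i$ be the trace in $\mathfrak J$ of the unit of $\mathfrak B_i$, which is a positive integer. Then $\operatorname{Tr}\pi_i(x)=(n_i/r_i)\operatorname{tr}x$ on $\mathfrak B_i$.

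Put $\nu=\prod_in_i$, and let $\pi$ be the direct sum, over $i$, of $\nu r_i/n_i$ copies of $\pi_i$. Then $\operatorname{Tr}(\pi(x)^k)=\nu\operatorname{tr}(x^k)$ for all $x\in\mathfrak B$ and all integers $k\ge0$. These power sums determine the eigenvalues and their multiplicities. □
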